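# The Price of Approximate Best Responses in Strategic Classification from Revealed Preferences

Claude

*Autonomous unpublished manuscript*

## Abstract

Dong, Roth, Schutzman, Waggoner and Wu showed how to learn a linear classifier from the manipulated features of agents who best respond exactly. They asked what survives when agents best respond only approximately, or only usually. We answer with matching lower and upper bounds. Suppose each report is within $\varepsilon$ of the agent's optimal utility, except with probability $\alpha$. Such errors change the loss of a fixed classifier by $O(\sqrt\varepsilon+\alpha)$. For squared-norm costs in moderately high dimension, we show that they force much larger average Stackelberg regret: up to logarithms, $\varepsilon^{1/4}+\sqrt\alpha$ for logistic loss and $\varepsilon^{1/6}+\sqrt\alpha$ for hinge loss. This holds even for memoryless agents drawn independently from a fixed population. An efficient algorithm attains these rates against any fixed sequence of agents, with no dependence on the dimension.

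## 1 Introduction

People who are judged by a classifier adapt to it, but rarely do so perfectly. A spammer stops editing a message when further changes are hardly worth the effort. A loan applicant occasionally misunderstands the scoring rule altogether. A learner who knows the agents' incentives can treat these lapses as a small nuisance. A learner who must infer those incentives from behavior has more to fear, because the lapses contaminate her only evidence.

Dong et al. (2018) introduced a model for the second kind of learner. In each of $n$ rounds she deploys a linear classifier in $\mathbb R^d$. An agent with unknown features and an unknown manipulation cost then reports the features that maximize his score minus his cost. She sees only this report and his label. For convex homogeneous costs, Dong et al. proved that her loss is convex in the classifier, and obtained Stackelberg regret $O(\sqrt d\,n^{3/4})$ when the other parameters are bounded. They closed by asking for guarantees that tolerate approximate or occasionally failed best responses.

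There is a natural target for such a guarantee. An agent who gives up $\varepsilon$ in utility moves his score by $O(\sqrt\varepsilon)$, and failures of probability $\alpha$ move its expectation by $O(\alpha)$. If each agent's features and cost were disclosed after his round, gradient descent would therefore have average regret $O(\sqrt\varepsilon+\alpha+n^{-1/2})$. We show that revealed preferences fall polynomially short of this target, and we determine by how much.

### 1.1 Our Results and Techniques

Define
$$
\Gamma=\begin{cases}\max\{\varepsilon^{1/4},\alpha^{1/2}\}&\text{for logistic loss,}\\ \max\{\varepsilon^{1/6},\alpha^{1/2}\}&\text{for hinge loss.}\end{cases}
$$
For costs of degree two, the minimax Stackelberg regret is $\Gamma n$ up to powers of $\log n$, whenever $n\ge\Gamma^{-7}$ and $d\ge C\Gamma^{-2}\log^5n$. Thus the two losses, which Dong et al. treat identically, differ in their robustness.

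The lower bound (Theorem 1) hides a useful direction among $k$ coordinates. Finding it is worth about $\mu=k^{-1/2}$ per round. The difficulty is that the learner observes an entire feature vector, which is nearly a gradient of her loss. We arrange that the direction affects the distribution of reports only through the variance of one scalar. Agents can erase that effect by moving their reports by about $\mu^2$, which gives the exponent $1/4$. For hinge loss we mix two mirror-image populations whose first-order effects cancel. A move of about $\mu^3$ then suffices, which gives $1/6$.

The upper bound (Theorem 2) estimates the one part of the gradient that a report does not reveal. It perturbs the classifier inside nested subspaces spanned by recent feature vectors. Directions that carry little feature mass can be perturbed more aggressively, and this keeps the bias independent of $d$.

### 1.2 Further Related Work

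The closest work is by Haghtalab et al. (2022). To handle non-myopic agents in the same model, they show that the algorithm of Flaxman et al. (2005) tolerates approximate best responses. Their guarantee depends on the dimension, and they make $\varepsilon$ small by delaying feedback. Roth et al. (2016) tolerate approximate responses from a single repeated follower, using the optimizer of Belloni et al. (2015). We know of no earlier lower bound showing that response errors must be amplified in this model, and no earlier dimension-free tolerance for them.

Our construction borrows from lower bounds for convex optimization with erroneous function values (Singer and Vondrák, 2015; Risteski and Li, 2016). Specifically, we use a random direction that is nearly orthogonal to every query, and confine its first-order effect to a small region. Risteski and Li show that polynomially many queries give accuracy $\gamma$ only when the error is at most about $\max\{\gamma^2/\sqrt d,\gamma/d\}$. At $d=\gamma^{-2}$ this is $\gamma^3$, in agreement with our hinge exponent. Their oracle returns one number, so their lower bound does not apply to revealed preferences. Mixing opposite alternatives to cancel a first-order term is a standard device in hypothesis testing (Ingster and Suslina, 2003).

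Recent bounds for bandit convex optimization (Bakhtiari et al., 2026; Rajaraman and Han, 2026) concern exact or unbiased scalar feedback. Chen et al. (2020) and Ahmadi et al. (2021) study online strategic classification with other utilities and losses. Jagadeesan et al. (2021) model imperfect agents as responding to a noisy view of the classifier.

## 2 Model and Preliminaries

Fix $r>1$ and $R\ge1$, and let $s=r/(r-1)$. The norm $\|\cdot\|$ is Euclidean. The letters $c,C$ denote positive constants that depend only on $r$ and $R$ and may change between occurrences.

The learner chooses from a closed convex set $K\subset\mathbb R^d$ that contains the unit ball and lies in the ball of radius $R$. An agent has features $x$ with $\|x\|\le R$, a label $y\in\{-1,1\}$, and a cost $f:\mathbb R^d\to\mathbb R$. The cost is convex, positively homogeneous of degree $r$, and satisfies $f(v)\ge\|v\|^r/R$. The sequence of agents is chosen before play.

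In round $t$, the learner deploys $\beta_t\in K$ and observes a report $\hat x_t$ and the label $y_t$. She pays $\ell(-y_t\langle\hat x_t,\beta_t\rangle)$, where $\ell(u)=\log(1+e^u)$ for logistic loss and $\ell(u)=(1+u)_+$ for hinge loss. Agents with $y=1$ report $x$. Agents with $y=-1$ are *strategic*, with utility $\langle\hat x,\beta\rangle-f(\hat x-x)$.

We use the following facts from Section 3 of Dong et al. (2018). The conjugate $f^*$ is finite, convex and homogeneous of degree $s$. The best responses to $\beta$ form the set $x+\partial f^*(\beta)$, and all have the same *score*
$$
S(\beta)=\langle x,\beta\rangle+sf^*(\beta).
$$
Our normalization gives $0\le f^*(\beta)\le C\|\beta\|^s$. By convexity, $f^*$ is $C$-Lipschitz on the ball of radius $R+3$.

**Definition 1.** Let $\varepsilon,\alpha\in[0,1]$. A report is an *$\varepsilon$-best response* if its utility is within $\varepsilon$ of the maximum. A strategic agent is *$(\varepsilon,\alpha)$-rational* if, conditionally on everything preceding his report, he gives an $\varepsilon$-best response with probability at least $1-\alpha$. Otherwise he may report any vector of norm at most $R$.

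Let $c_t(\beta)$ be the loss under exact responses. It equals $\ell(S_t(\beta))$ for a strategic agent and $\ell(-\langle x_t,\beta\rangle)$ otherwise. The Stackelberg regret is
$$
\mathcal R_S=\sum_{t=1}^n\ell(-y_t\langle\hat x_t,\beta_t\rangle)-\min_{\beta\in K}\sum_{t=1}^nc_t(\beta).
$$

Since $f^{**}=f$, the report $x+v$ is an $\varepsilon$-best response to $\beta$ exactly when
$$
f^*(\beta')\ge f^*(\beta)+\langle v,\beta'-\beta\rangle-\varepsilon\qquad\text{for all }\beta'. \tag{1}
$$

**Lemma 1.** *If $\hat x$ is an $\varepsilon$-best response to $\beta\in K$, then $\|\hat x\|\le C$ and $|\langle\hat x,\beta\rangle-S(\beta)|\le C\sqrt\varepsilon$.*

*Proof.* For $v=\hat x-x\ne0$, taking $\beta'=\beta+v/\|v\|$ in (1) bounds $\|v\|$. Taking $\beta'=(1\pm h)\beta$ with $0<h\le1/2$ gives, by homogeneity,
$$
|\langle v,\beta\rangle-sf^*(\beta)|\le Ch+\varepsilon/h.
$$
Set $h=\sqrt\varepsilon/2$, or let $h\to0$ if $\varepsilon=0$. ∎

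In particular, letting the benchmark classifier also face imperfect agents would change its expected loss by only $O(\sqrt\varepsilon+\alpha)$ per round.

## 3 A Lower Bound for Imperfect Agents

In this section $r=s=2$, $R=50$, $K$ is the unit ball, and $n\ge2$. All constants are absolute.

**Theorem 1.** *Let $\Gamma>0$, $L=\log(n/\Gamma)$ and $d\ge CL^5/\Gamma^2$. For every learner there is a population of $(\varepsilon,\alpha)$-rational agents, whose costs are squared norms, such that $n$ independent draws from it give*
$$
\mathbb E[\mathcal R_S]\ge c\,\Gamma n/L^3.
$$

We prove a version with free parameters. Take an integer $k\le d-1$ and numbers $\mu,U$ with
$$
0<\mu\le k^{-1/2},\qquad U\ge4\sqrt{\log(n/\mu)},\qquad k\ge C_0U^{10}. \tag{2}
$$
Define $\sigma$, $\Delta$ and $G$ as follows.

| Loss | $\sigma$ | $\Delta$ | $G$ |
|---|---|---|---|
| logistic | $1/(2U)$ | $C_1\mu U^4/\sqrt k$ | $\sigma\mu$ |
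| hinge | $\mu$ | $C_1U^6/k$ | $\mu$ |

We first choose $C_1$ large, and then $C_0$. This makes $k$ and $U$ large, and $\mu\le\sigma\le1/(2U)$ in both cases.

**Proposition 1.** *If $\sqrt\varepsilon\ge5\sigma\Delta$ or $\alpha\ge\Delta$, then every learner has expected regret at least $cGn$ on some population of the kind described in Theorem 1.*

The proof has four steps.

1. We define a population for each unit vector $w\in\mathbb R^k$, and compute its responses to classifiers nearly orthogonal to $w$ (Claim 1).
2. We show that permitted errors make these responses almost independent of $w$ (Claim 2).
3. We deduce that the learner is unlikely ever to deploy any other classifier (Claim 3).
4. We show that all classifiers nearly orthogonal to $w$ are suboptimal by $cG$ (Claims 4 and 5).

Two Gaussian calculations are deferred to Appendix A.

### 3.1 The Hard Population

We work in dimension $k+1$ and write $\beta=(b,z)\in\mathbb R\times\mathbb R^k$. Any further coordinates receive true value zero and the additive cost $\frac12\|\cdot\|^2$. Agents copy those coordinates of $\beta$ into their reports, which reveals nothing and can only raise the score.

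Set
$$
\kappa=2U/\sqrt k,\qquad \zeta=16\mu^2k\le16,\qquad \tau=e^{-U^2/4}\le(\mu/n)^4.
$$
Fix a unit vector $w\in\mathbb R^k$. For a positive definite matrix $A$, define the norm
$$
N_A(z)=\max\{\langle u,z\rangle:\ u^\top A^{-1}u\le1,\ |\langle w,u\rangle|\le\kappa\}.
$$
It satisfies $N_A(z)^2\le z^\top Az$ and $N_A(w)\le\kappa$.

All agents are strategic. An agent's *type* consists of independent $g,g'\sim N(0,I_k)$ and a sign $\chi$. For logistic loss $\chi=1$. For hinge loss $\chi$ is uniform on $\{-1,1\}$ and independent of $g,g'$. A type is *regular* if
$$
\|g\|,\|g'\|\le2\sqrt k\quad\text{and}\quad|\langle w,g\rangle|,|\langle w,g'\rangle|\le U.
$$
By Gaussian tail bounds, irregular types have probability at most $6\tau^2$. They have $x=0$ and $f=\frac12\|\cdot\|^2$, and they best respond exactly.

For a regular type, put
$$
a=1-\sigma\chi\langle w,g\rangle\in[\tfrac12,\tfrac32],\qquad A=I-\frac{g'g'^\top}{16ak},
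$$
so that $I/2\preceq A\preceq I$. His features and cost are defined by
$$
x=\big(-4+\sigma\chi\langle w,g'\rangle,\ \mu g\big),
$$
$$
2f^*(\beta)=2b^2+a\Big(b+\frac{\mu\langle g',z\rangle}{a}\Big)^2+\zeta N_A(z)^2+B_\chi(\beta)^2. \tag{3}
$$
Here $B_\chi(\beta)=|b|$ for logistic loss. For hinge loss,
$$
B_\chi(\beta)=|b|+\sigma\max\{o_\chi|b|,\ N_I(z)/\kappa\},\qquad o_{1}=2,\quad o_{-1}=1.
$$

The right side of (3) is a sum of squared seminorms and vanishes only at zero. It is therefore a squared norm, and $2f$ is the square of the dual norm. We also have the identity
$$
a\Big(b+\frac{\mu\langle g',z\rangle}{a}\Big)^2+\zeta z^\top Az=ab^2+2\mu b\langle g',z\rangle+\zeta\|z\|^2. \tag{4}
$$
Together with $B_\chi\le2|b|+\|z\|$, it gives $2f^*(\beta)\le23\|\beta\|^2$. Hence $f(v)\ge\|v\|^2/46$. Moreover $\|x\|\le5$, and best responses to classifiers in $K$ have norm at most $28$.

Call $\beta\in K$ *blind* if $|\langle w,z\rangle|\le U\|z\|/\sqrt k$. Define $p_\chi(\beta)=(b,0)$ for logistic loss, and for hinge loss define
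$$
p_\chi(\beta)=\begin{cases}\big((1+\sigma o_\chi)^2b,\ 0\big),&\|z\|\le o_\chi\kappa|b|,\\[2pt] \big(|b|+\frac{\sigma\|z\|}{\kappa}\big)\big(\operatorname{sgn}b,\ \frac{\sigma z}{\kappa\|z\|}\big),&\text{otherwise.}\end{cases}
$$
This vector does not depend on $w$. When $\|z\|>2\kappa$, it does not depend on $\chi$ either.

**Claim 1.** *Let $\beta$ be blind, and put*
$$
\lambda=\sqrt{1+b^2},\qquad \nu^2=\sigma^2\lambda^2+\frac{\mu^2\|z\|^2}{\lambda^2},\qquad\vartheta=\frac{2\sigma\mu\langle w,z\rangle}{\nu^2}.
$$
*There are functions $\bar g$ and $W$ of the type such that every regular type has the best response*
$$
(3b-4,\ \zeta z)+p_\chi(\beta)+\mu\Big(\frac{b\langle\bar g,z\rangle}{\lambda},\ \lambda\bar g\Big)+(\nu W,\ 0). \tag{5}
$$
*Over all types, $\bar g\sim N(0,I_k)$ is independent of $\chi$, and $W\sim N(0,1+\chi\vartheta)$ given $(\chi,\bar g)$. Also $\sigma\le\nu\le2\sigma$ and $|\vartheta|\le\mu\kappa\|z\|/\sigma$.*

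*Proof.* For $z\ne0$, let $u=Az/\sqrt{z^\top Az}$. Blindness and regularity give $|\langle w,Az\rangle|\le\frac54U\|z\|/\sqrt k$, so $|\langle w,u\rangle|\le\kappa$. Thus $u$ attains the maximum defining $N_A(z)$, and $Az$ is a subgradient of $\frac12N_A^2$ at $z$. The last statement also holds at $z=0$.

Similarly $N_I(z)=\|z\|$, with maximizer $z/\|z\|$ when $z\neq0$. Hence $p_\chi(\beta)$ is a subgradient of $\frac12B_\chi^2$ at $\beta$. By (3) and (4), the set $x+\partial f^*(\beta)$ contains
$$
(3b-4,\ \zeta z)+p_\chi(\beta)+\big(\sigma\chi\langle w,g'-bg\rangle+\mu\langle g',z\rangle,\ \mu(g+bg')\big).
$$
The vectors $\bar g=(g+bg')/\lambda$ and $\bar g'=(g'-bg)/\lambda$ are independent standard Gaussians, and $g'=(b\bar g+\bar g')/\lambda$. Substitution gives (5) with
$$
\nu W=\langle\sigma\lambda\chi w+\mu z/\lambda,\ \bar g'\rangle.
$$
Its conditional variance is $\nu^2(1+\chi\vartheta)$. The final bounds follow from $\mu\le\sigma$ and blindness. ∎

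### 3.2 Hiding the Direction

The only trace of $w$ in the law of (5) is the variance of $W$. The next lemma lets the agents remove it.

**Lemma 2.** *Let $U\ge1$ and $0<\Delta\le1/(5U)$. Suppose that either*

- *$W\sim N(0,1+\vartheta)$ and $C|\vartheta|U^2\le\Delta$, or*
- *$W$ is an equal mixture of $N(0,1+\vartheta)$ and $N(0,1-\vartheta)$, and $C\vartheta^2U^4\le\Delta$.*

*Then each of the following properties is achieved by some coupling of $W$ with $Z\sim N(0,1)$:*

*(a) $|Z-W|\le5\Delta$ whenever $|W|\le U$;*

*(b) $\Pr[Z\ne W\mid W]\le\Delta$ whenever $|W|\le U$.*

At a blind classifier, Claim 1 lets us apply the lemma with our value of $\Delta$ in each of three cases.

- For logistic loss, $|\vartheta|\le4\mu U^2/\sqrt k$. We use the first alternative.
- For hinge loss with $\|z\|\le2\kappa$, we have $|\vartheta|\le8U^2/k$. We use the first alternative conditionally on $\chi$.
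- For hinge loss with $\|z\|>2\kappa$, we have $\vartheta^2\le4U^2/k$. We use the second alternative, without conditioning on $\chi$.

We can now specify how a regular agent behaves. Facing a blind classifier, he computes $W$ and draws $Z$ from the coupling. He uses (a) if $\sqrt\varepsilon\ge5\sigma\Delta$, and (b) otherwise. If $|W|,|Z|\le U$, he reports (5) with $Z$ in place of $W$. In all other situations he best responds exactly.

**Claim 2.** *These agents are $(\varepsilon,\alpha)$-rational, and their deviations change the expected loss by at most $C\sigma U\Delta$. There are distributions $Q_\beta$, not depending on $w$, such that the law of the report at any blind $\beta$ is within total variation distance $10\tau$ of $Q_\beta$.*

*Proof.* A deviation adds $(e,0)$ to a best response $x+v$, where $e=\nu(Z-W)$. Since $f^*-b^2$ is convex, every $\beta'=(b',z')$ satisfies
$$
f^*(\beta')-f^*(\beta)\ge\langle v,\beta'-\beta\rangle+(b'-b)^2\ge\langle v+(e,0),\beta'-\beta\rangle-e^2/4.
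$$
Under (a), $|e|\le10\sigma\Delta\le2\sqrt\varepsilon$, so (1) holds. Under (b), each type deviates with probability at most $\Delta\le\alpha$. In that case $|e|\le4\sigma U\le2$, so the report has norm at most $30$. These bounds on $e$ also bound the change in loss.

Let $Q_\beta$ be the law of (5) when $W$ is replaced by a standard normal independent of $(\chi,\bar g)$. This defines $Q_\beta$ for every $\beta\in K$ without reference to $w$.

For the comparison, draw $Z$ for irregular types as well. In the first two cases above, $Z$ is independent of $(\chi,\bar g)$. In the third, $Z$ is independent of $\bar g$, and $p_\chi(\beta)$ does not involve $\chi$. So (5) with $Z$ in place of $W$ has law $Q_\beta$. It differs from the report only if the type is irregular, $|W|>U$, or $|Z|>U$. These events have total probability at most $6\tau^2+2\tau+2\tau^2\le10\tau$. ∎

**Claim 3.** *If $w$ is uniform on the unit sphere, then all of the learner's classifiers are blind with probability at least $1-12n\tau$.*

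*Proof.* Consider a reference interaction in which reports are drawn from $Q_{\beta_t}$. Its classifiers are independent of $w$. By the spherical cap bound, each fails to be blind with probability at most $2e^{-U^2/2}\le2\tau$.

Run the real interaction with the same learner randomness. While the transcripts agree and the current classifier is blind, Claim 2 couples the next reports with failure probability at most $10\tau$. A union bound completes the proof. ∎

### 3.3 The Value of the Hidden Direction

Let $F_w(\beta)$ be the population's expected loss under exact responses. By (3), the score of a regular type at any $\beta$ is
$$
S(\beta)=-4b+3b^2+B_\chi(\beta)^2+X+\Xi, \tag{6}
$$
where
$$
X=\langle g,\ \mu z-\sigma\chi b^2w\rangle+b\langle g',\ \sigma\chi w+2\mu z\rangle,\qquad \Xi=\frac{\mu^2\langle g',z\rangle^2}{a}+\zeta N_A(z)^2\ge0.
$$
Over all types with a given $\chi$, the variable $X$ is a centered Gaussian with variance
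$$
V_\chi(b,z)=\sigma^2b^2(1+b^2)+2\sigma\mu\chi b^2\langle w,z\rangle+\mu^2(1+4b^2)\|z\|^2. \tag{7}
$$
A learner who knew $w$ could use the middle term to reduce this variance, and with it her convex loss. For hinge loss, the offsets $o_\chi$ place one sign closer to the kink, so the effects on the two signs do not cancel.

To make this precise, let $m_\chi(b)=-4b+3b^2+B_\chi(b,0)^2$ and
$$
\Psi(b,h)=\mathbb E\,\ell\Big(m_\chi(b)+\sqrt{V_\chi(b,hw)}\,Z\Big),
$$
where $Z$ is a standard normal independent of $\chi$. Let $b^\circ$ minimize $\Psi(\cdot,0)$ on $[-1,1]$, and let $\Psi^\circ$ be the minimum. Neither depends on $w$.

**Claim 4.** *Every blind $\beta$ satisfies $F_w(\beta)\ge\Psi^\circ-C\mu U^2/\sqrt k$. If $b\in[\frac14,\frac34]$ and $|h|\le\frac14$, then $F_w(b,hw)\le\Psi(b,h)+C\mu U^2/\sqrt k$.*

*Proof.* By Cauchy–Schwarz, irregular types contribute at most $C\tau\le C\mu^4$ to each expectation involved.

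For the first assertion, discard $\Xi$ from (6) and use $B_\chi(b,z)\ge B_\chi(b,0)$. For $b\ne0$, (7) gives
$$
\sqrt{V_\chi(b,0)}-\sqrt{V_\chi(b,z)}\le\frac{2\sigma\mu b^2|\langle w,z\rangle|}{\sigma|b|}\le\mu\kappa.
$$
For $b=0$ the left side is nonpositive. The expectation of $\ell$ at a Gaussian is nondecreasing and $1$-Lipschitz in the standard deviation. Hence $F_w(\beta)\ge\Psi(b,0)-\mu\kappa-C\tau$.

For the second assertion, $N_I(hw)/\kappa\le|h|\le b$, so $B_\chi(b,hw)=B_\chi(b,0)$. Also $\Xi\le2\mu^2U^2+\zeta\kappa^2=66\mu^2U^2$. Now use (6) and $\mu\le k^{-1/2}$. ∎

**Claim 5.** *We have $b^\circ\in[\frac14,\frac34]$, and $\Psi(b^\circ,h)\le\Psi^\circ-cG$ for some $|h|\le\frac14$.*

*Proof of Proposition 1.* Draw $w$ uniformly, and compare the learner with the classifier $(b^\circ,hw)\in K$ from Claim 5. Losses are nonnegative and $\Psi^\circ\le C$. Claims 2–5 therefore give
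$$
\frac{\mathbb E[\mathcal R_S]}n\ge cG-C\Big(\frac{\mu U^2}{\sqrt k}+\sigma U\Delta+n\tau\Big).
$$
For either loss, the subtracted term is at most $CGU^5/\sqrt k$. By (2), this is below $cG/2$ when $C_0$ is large. Some fixed $w$ gives at least the average regret. ∎

*Proof of Theorem 1.* Take $U=C_3\sqrt L$, $k=\lceil C_2U^{10}/\Gamma^2\rceil$ and $\mu=k^{-1/2}$. Choosing $C_2$ and then $C_3$ large ensures (2) and $\Delta\le\Gamma^2/5$. It also ensures $5\sigma\Delta\le\Gamma^2$ for logistic loss and $5\sigma\Delta\le\Gamma^3$ for hinge loss. By the definition of $\Gamma$, one of the hypotheses of Proposition 1 holds. Finally, $G\ge\mu/(2U)\ge c\Gamma/L^3$. ∎

The amplification already appears in lower dimensions.

**Corollary 1.** *Let $\alpha=0$, $\varepsilon>0$, $L=\log(n/\Gamma)$ and $d\ge CL^5$. The minimax expected regret is at least $cnL^{-3}\min\{\sqrt{d\varepsilon},\varepsilon^{1/4}\}$ for logistic loss, and at least $cnL^{-3}\min\{d\sqrt\varepsilon,\varepsilon^{1/6}\}$ for hinge loss.*

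*Proof.* We may assume $d$ is below the threshold of Theorem 1. Take $k=d-1$, so that $k^{-1/2}\ge c\Gamma/L^{5/2}$, and let $U$ be a large multiple of $\sqrt L$. Apply Proposition 1 with
$$
\mu=\min\Big\{k^{-1/2},\frac{\sqrt{k\varepsilon}}{5C_1U^4}\Big\}\quad\text{or}\quad\mu=\min\Big\{k^{-1/2},\frac{k\sqrt\varepsilon}{5C_1U^6}\Big\},
$$
respectively. ∎

*Remark.* Some relation between $d$ and $\log n$ is necessary. For fixed $d$, Lemma 1 shows that Exp3 (Auer et al., 2002) on an exponentially large net of $K$ eventually reaches average regret $O(\sqrt\varepsilon+\alpha)$.

## 4 Regret Minimization

We return to general $r$, $R$ and $K$. The learner knows these, together with $n$, $\varepsilon$ and $\alpha$.

**Theorem 2.** *For $n\ge2$ and every sequence of $(\varepsilon,\alpha)$-rational agents, Algorithm 1 below satisfies*
$$
\mathbb E[\mathcal R_S]\le C\big(n^{6/7}+(\Gamma+\varepsilon^{1/r})\,n\big)\log^2n.
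$$
*It runs in time polynomial in $n$ and $d$, given projections onto $K$.*

Put $\gamma=\max\{\Gamma,\varepsilon^{1/r},n^{-1/7}\}$. We may assume that $\gamma$ is below a small constant, since otherwise any learner meets the bound.

For a smooth loss and an exact response, a subgradient of $\ell(S(\beta))$ is
$$
\ell'(S(\beta))\,\big(s\hat x-(s-1)x\big).
$$
Only the term involving $x$ is unobserved. Deploying the zero classifier reveals $x$, but loses the weight $\ell'(S(\beta))$. We estimate their product at several scales of the loss and of the feature space.

### 4.1 Estimating the Missing Term

Call a function $\psi$ a *piece of width* $\omega\in(0,1]$ if
$$
|\psi|\le C\omega,\qquad|\psi'|\le C,\qquad|\psi''|\le C/\omega
$$
on the bounded interval of possible scores, exact or reported. We use a convex nondecreasing approximation $\tilde\ell=\sum_{i=0}^{i_*}\psi_i$ to $\ell$, in which $\psi_i$ has width $\omega_i=2^{-i}$.

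For logistic loss, take $i_*=0$ and $\psi_0=\ell$. For hinge loss, let $\ell_\omega(u)=\omega\log(1+e^{(1+u)/\omega})$. This function satisfies $0\le\ell_\omega-\ell\le\omega$, $0\le\ell_\omega'\le1$ and $0\le\ell_\omega''\le1/\omega$. Take $i_*=\lfloor\log_2(1/\gamma)\rfloor$, $\psi_0=\ell_1$, and $\psi_i=\ell_{\omega_i}-\ell_{\omega_{i-1}}$ for $i\ge1$.

In both cases $|\tilde\ell-\ell|\le2\gamma$. Because $\gamma\ge\Gamma$,
$$
\sqrt\varepsilon\le\gamma^2\omega_i\ \text{ for all }i,\qquad\alpha\le\gamma^2. \tag{8}
$$
The smallest width is $1$ for logistic loss and about $\gamma$ for hinge loss. This is where the two exponents arise.

A *probe* takes a base point $\beta\in K$, one of these pieces $\psi$ with width $\omega$, a subspace $H$, and a number $D$ with $1\le\dim H\le D\le\gamma^{-2}$. Let $P$ be the orthogonal projection onto $H$, and put $\rho=\gamma\omega\sqrt D\le1$. Draw $\xi\in H$ with density $q(\xi)\propto(1-\|\xi\|^2)_+^2$, and deploy
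$$
\beta^+=(1-\rho)\beta+\rho\xi\in K.
$$
Given a strategic report $\hat x$ with $\hat S=\langle\hat x,\beta^+\rangle$, the probe returns
$$
Y=\frac{\psi(\hat S)}{\rho}\Lambda-s\psi'(\hat S)P\hat x,\qquad\text{where }\Lambda=-\nabla\log q(\xi)=\frac{4\xi}{1-\|\xi\|^2}.
$$
The first term is a one-point gradient estimate in the manner of Flaxman et al. (2005). The second subtracts the part of the gradient that is observed directly.

**Lemma 3.** *For a strategic agent, $\|\mathbb EY\|\le C$ and $\mathbb E\|Y\|^2\le C\gamma^{-4}$. For every $u$ with $\|u\|\le2R$,*
$$
\big|\langle\mathbb EY+(s-1)\psi'(S(\beta))Px,\ u\rangle\big|\le C\gamma\big(1+\sqrt D\,|\langle Px,u\rangle|\big).
$$

*Proof.* Let $m=\dim H$. The variable $\|\xi\|^2$ has law $\mathrm{Beta}(m/2,3)$, which gives $\mathbb E\Lambda\Lambda^\top=(2m+8)P\preceq10DP$. Hence
$$
\mathbb E\|Y\|^2\le C+C\omega^2D^2/\rho^2\le C\gamma^{-4}.
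$$

The function $F(\xi)=f^*((1-\rho)\beta+\rho\xi)/\rho$ on $H$ is convex, and is $C$-Lipschitz for $\|\xi\|\le3$. Write $S^+=S(\beta^+)$, and define, for almost every $\xi$,
$$
Y^\circ=\frac{\psi(S^+)}{\rho}\Lambda-s\psi'(S^+)\big(Px+\nabla F(\xi)\big).
$$
Integration by parts shows that the first term has mean $\mathbb E[\psi'(S^+)(Px+s\nabla F)]$. Therefore
$$
\mathbb EY^\circ=-(s-1)\,\mathbb E[\psi'(S^+)]\,Px.
$$
Since $|\psi'(S^+)-\psi'(S(\beta))|\le C\rho/\omega=C\gamma\sqrt D$, both remaining assertions will follow from $\|\mathbb E(Y-Y^\circ)\|\le C\gamma$.

Fix a unit vector $e\in H$. The difference $\langle Y-Y^\circ,e\rangle$ has three sources.

First, Lemma 1 and (8) show that, given $\xi$, the mean of $|\psi(\hat S)-\psi(S^+)|$ is at most $C(\sqrt\varepsilon+\alpha\omega)\le C\gamma^2\omega$. Multiplying by $\mathbb E|\langle\Lambda,e\rangle|/\rho\le\sqrt{10}/(\gamma\omega)$ gives $C\gamma$.

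Second, the mean of $|\psi'(\hat S)-\psi'(S^+)|$ is at most $C(\sqrt\varepsilon/\omega+\alpha)\le C\gamma^2$.

Third, we must compare $\langle\hat x-x,e\rangle$ with $\partial_eF(\xi)$. Failed responses contribute at most $C\alpha$. Put $h=\gamma/\sqrt D$ and $Q(\xi)=(F(\xi)-F(\xi-he))/h$. For an $\varepsilon$-best response, (1) and convexity place both numbers in the interval
$$
\Big[\,Q(\xi)-\frac{\varepsilon}{\rho h},\ \ Q(\xi+he)+\frac{\varepsilon}{\rho h}\,\Big].
$$
We have $|Q|\le C$ on the ball of radius $2$, and
$$
\|q(\cdot-he)-q\|_{L^1}\le h\,\mathbb E|\langle\Lambda,e\rangle|\le C\gamma.
$$
Also $\rho h=\gamma^2\omega\ge\sqrt\varepsilon$. The expected length of the interval is therefore at most $C\gamma+2\sqrt\varepsilon\le C\gamma$. ∎

### 4.2 Choosing the Subspaces

By Lemma 3, a probe in dimension $D$ is accurate when $|\langle Px,u\rangle|$ is typically $O(D^{-1/2})$. We obtain such subspaces from a list of reports to the zero classifier.

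Let $J=\lfloor\log_2\gamma^{-2}\rfloor$. When the list has $N$ entries, let $\Pi_j$ be the orthogonal projection onto the span of its last $(N\bmod2^j)$ entries, for $0\le j\le J$. These spans are nested, and $\Pi_0=0$. So $P_j=\Pi_j-\Pi_{j-1}$ projects onto a subspace $H_j$ of dimension at most $2^j$.

Put $M=(i_*+1)J$ and $p=1-(M+1)\gamma\ge1/2$.

> **Algorithm 1: Gradient descent with imperfect responses**
>
> Start at $\beta=0$, with step size $\eta=\gamma^6/M$. Divide time into epochs of $T=\lceil\gamma^{-3}\rceil$ rounds, the last possibly shorter. Empty the list at the start of each epoch. In each round, independently choose one action below. Set $\hat g_t=0$ unless stated otherwise.
>
> - **Survey**, with probability $\gamma$. Deploy $0$ and append the report to the list.
> - **Probe $(i,j)$**, with probability $\gamma$ for each $0\le i\le i_*$ and $1\le j\le J$. If $H_j=\{0\}$, deploy $\beta$. Otherwise run the probe with $\beta$, $\psi_i$, $H_j$ and $D=2^j$, and set $\hat g_t=Y/\gamma$ if the agent is strategic.
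> - **Exploit**, with probability $p$. Deploy $\beta$. If the agent is strategic, set $\hat g_t=\frac sp\tilde\ell'(\langle\hat x_t,\beta\rangle)\hat x_t$. Otherwise set $\hat g_t=-\frac1p\tilde\ell'(-\langle x_t,\beta\rangle)x_t$.
>
> At the end of each epoch, replace $\beta$ by the projection of $\beta-\eta\sum_t\hat g_t$ onto $K$, where the sum is over that epoch.

We write $\Pi_{j,t}$ and $P_{j,t}$ for the projections at the start of round $t$.

**Lemma 4.** *Let $u$ be determined at the start of an epoch, with $\|u\|\le2R$. For $0\le j\le J$, summing over that epoch,*
$$
\mathbb E\sum_t|\langle(I-\Pi_{j,t})x_t,u\rangle|\le CT2^{-j/2}.
$$

*Proof.* Split the survey rounds into consecutive blocks of $2^j$. Within a block, the vectors $(I-\Pi_{j,t})\hat x_t$ are Gram–Schmidt residuals. They are thus orthogonal and have norm at most $C$. By Bessel's inequality and Cauchy–Schwarz, their absolute inner products with $u$ sum to at most $C2^{j/2}$. The expected number of blocks is at most $\gamma T2^{-j}+1\le2\gamma T2^{-j}$.

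An $\varepsilon$-best response to zero satisfies $f(\hat x-x)\le\varepsilon$. In a survey round, then, $\mathbb E\|\hat x_t-x_t\|\le C(\varepsilon^{1/r}+\alpha)\le C\gamma$. The decision to survey is independent of $x_t$, $\Pi_{j,t}$ and $u$, so
$$
\gamma\,\mathbb E\sum_t|\langle(I-\Pi_{j,t})x_t,u\rangle|\le C\gamma T2^{-j/2}+C\gamma^2T.
$$
Divide by $\gamma$ and use $\gamma\le2^{-j/2}$. ∎

*Proof of Theorem 2.* Let $\beta^*$ be the best classifier in hindsight, which is determined by the sequence of agents. Define $\tilde c_t$ like $c_t$, with $\tilde\ell$ in place of $\ell$. Fix an epoch with base point $\beta$, and put $u=\beta-\beta^*$. Write $\mathbb E_t$ for expectation given the history before round $t$.

Suppose agent $t$ is strategic. If $\hat x$ is an $\varepsilon$-best response to $\beta$, then (1) and the convexity and monotonicity of $\tilde\ell$ give
$$
\tilde c_t(\beta)-\tilde c_t(\beta^*)\le\tilde\ell'(S_t(\beta))\big(\langle s\hat x-(s-1)x_t,u\rangle+s\varepsilon\big).
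$$
Average this over the report in an exploit round. By Lemma 1 and (8), the exploit action's contribution to $\langle\mathbb E_t\hat g_t,u\rangle$ matches the $s\hat x$ term up to $C\gamma$, including failed responses.

By Lemma 3, the probes contribute $-(s-1)\tilde\ell'(S_t(\beta))\langle\Pi_{J,t}x_t,u\rangle$, up to the errors stated there. Here we use $\sum_i\psi_i'=\tilde\ell'$ and $\sum_jP_{j,t}=\Pi_{J,t}$. Consequently,
$$
\begin{aligned}
\tilde c_t(\beta)-\tilde c_t(\beta^*)\le{}&\langle\mathbb E_t\hat g_t,u\rangle+C|\langle(I-\Pi_{J,t})x_t,u\rangle|\\
&+C\gamma\sum_{i,j}\big(1+2^{j/2}|\langle P_{j,t}x_t,u\rangle|\big).
\end{aligned}
$$
This also holds for a non-strategic agent, since then $\mathbb E_t\hat g_t=\nabla\tilde c_t(\beta)$.

Write $P_{j,t}=(I-\Pi_{j-1,t})-(I-\Pi_{j,t})$, and note that $2^{-J/2}\le2\gamma$. By Lemma 4, the error terms sum in expectation to at most $CM\gamma T$ per epoch. As $n\ge\gamma^{-7}\ge T$, there are at most $2n/T$ epochs, so their total is at most $CM\gamma n$.

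Lemma 3 also gives $\|\mathbb E_t\hat g_t\|\le CM$ and $\mathbb E_t\|\hat g_t\|^2\le CM\gamma^{-5}$. Separating conditional means from martingale differences, we obtain for each epoch
$$
\mathbb E\Big\|\sum_t\hat g_t\Big\|^2\le CM^2T^2+CMT\gamma^{-5}\le CM^2T\gamma^{-5}.
$$
The projected gradient inequality (Zinkevich, 2003) bounds the sum of $\langle\hat g_t,u\rangle$ over all rounds by $R^2/(2\eta)$ plus $\eta/2$ times the sum of these squared norms. Its expectation is thus at most
$$
CM\gamma^{-6}+CM\gamma n\le CM\gamma n.
$$

Finally, surveys and probes add at most $CM\gamma n$ in expected loss. Replacing $\tilde\ell$ by $\ell$, and exact responses by actual reports, adds at most $C\gamma n$. The theorem follows because $M\le C\log^2n$. ∎

When $r=2$ we have $\varepsilon^{1/r}\le\Gamma$, so the two theorems meet.

**Corollary 2.** *Let $r=2$ and $R=50$, and let $K$ be the unit ball. If $n\ge\max\{2,\Gamma^{-7}\}$ and $d\ge C\Gamma^{-2}\log^5n$, then the minimax expected regret against $(\varepsilon,\alpha)$-rational agents lies between $c\,\Gamma n/\log^3n$ and $C\,\Gamma n\log^2n$.*

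## 5 Discussion and Open Questions

Learning from revealed preferences can tolerate imperfect agents in every dimension, but it amplifies their errors polynomially. Corollary 2 determines the exponents for costs of degree two. Two kinds of questions remain.

The first concerns the class of costs. Our lower bound uses norms built from ellipsoids cut by slabs, and it does not cover Mahalanobis costs. Do those smoother costs permit a better exponent, particularly for hinge loss? For $r\neq2$ we have proved only the upper bound, and we do not know whether its term $\varepsilon^{1/r}$ is needed.

The second concerns smaller problems. Corollary 1 gives lower bounds in low dimension, but we have not matched them with an online algorithm. We also make no claim that $\Gamma^{-7}$ rounds are needed to reach the optimal average regret.

## A Missing Proofs in Section 3

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function.

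### Proof of Lemma 2

Either hypothesis implies $|\vartheta|\le1/(2U^2)$. The function $H(v,u)=\Phi(u/\sqrt{1+v})$ satisfies $\partial_vH=\frac12\partial_u^2H$. For $|v|\le|\vartheta|$ and $|u|\le U$, we have $\varphi(u/\sqrt{1+v})\le e^{1/2}\varphi(u)$. Hence
$$
|\partial_u^jH(v,u)|\le CU^{j-1}\varphi(u)\qquad(1\le j\le5).
$$
Let $F$ be the distribution function of $W$. Apply Taylor's theorem in $v$ to $H$ and to $\partial_uH$. Under the first hypothesis, the remainders are at most $C|\vartheta|U^2\varphi(u)$. Under the second, the linear terms cancel and the remainders are at most $C\vartheta^2U^4\varphi(u)$. In both cases,
$$
|F(u)-\Phi(u)|\le\Delta\varphi(u)\quad\text{and}\quad|F'(u)-\varphi(u)|\le\Delta\varphi(u)\qquad(|u|\le U).
$$

For (a), take $Z=\Phi^{-1}(F(W))$. If $|u|\le U$ and $|u'-u|\le5\Delta\le1/U$, then $\varphi(u')\ge e^{-3/2}\varphi(u)>\varphi(u)/5$. It follows that $\Phi(u-5\Delta)\le F(u)\le\Phi(u+5\Delta)$, as required.

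For (b), use the maximal coupling. Given $W=u$, it keeps $Z=u$ with probability $\min\{1,\varphi(u)/F'(u)\}$. For $|u|\le U$, this is at least $1-\Delta$. ∎

### Proof of Claim 5

*Logistic loss.* Here $m_1(b)=(2b-1)^2-1$. Jensen's inequality gives
$$
\ell(m_1(b^\circ))\le\Psi^\circ\le\Psi(\tfrac12,0)\le\ell(-1)+\sigma.
$$
Since $\ell'\ge1/4$ on $[-1,\infty)$, we get $(2b^\circ-1)^2\le4\sigma\le1/4$. Thus $b^\circ\in[\frac14,\frac34]$.

By (7), moving from $h=0$ to $h=-1/4$ lowers the variance by at least
$$
\sigma\mu/32-\mu^2/4\ge\sigma\mu/64,
$$
where we used $\mu\le\sigma/16$, a consequence of (2). For $|m|\le1$ and $0<V\le1$,
$$
\partial_V\,\mathbb E\,\ell(m+\sqrt V Z)=\tfrac12\mathbb E\,\ell''(m+\sqrt VZ)\ge c.
$$
The loss therefore falls by at least $c\sigma\mu=cG$.

*Hinge loss.* Here $\sigma=\mu$ and
$$
1+m_\chi(b)=(2b-1)^2+\sigma o_\chi(2+\sigma o_\chi)b^2.
$$
By Jensen's inequality, $(2b^\circ-1)^2\le\Psi^\circ\le\Psi(\frac12,0)\le C\sigma$. So $b^\circ\in[\frac14,\frac34]$.

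Write $b=b^\circ$ and $M_\chi=(1+m_\chi(b))/\sigma$. These numbers satisfy
$$
0\le M_{-1},\qquad M_{-1}+\tfrac18\le M_1\le C.
$$
By (7),
$$
\Psi(b,h)=\frac\sigma2\sum_{\chi=\pm1}\mathbb E\big(M_\chi+v_\chi(h)Z\big)_+,
$$
where $v_\chi(h)^2=b^2(1+b^2)+2\chi b^2h+(1+4b^2)h^2$.

For $|h|\le\frac14$, each $v_\chi(h)$ lies between two positive constants and has bounded first and second derivatives. Also $\partial_v\mathbb E(M+vZ)_+=\varphi(M/v)$. Hence $|\partial_h^2\Psi(b,h)|\le C\sigma$ on this range. With $v_0=b\sqrt{1+b^2}$,
$$
\partial_h\Psi(b,0)=\frac{\sigma b^2}{2v_0}\Big(\varphi(M_1/v_0)-\varphi(M_{-1}/v_0)\Big)\le-c\sigma.
$$
A sufficiently small constant $h>0$ therefore lowers $\Psi$ by at least $c\sigma=cG$. ∎
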